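\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.5cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hP}{\widehat{\mathcal{P}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hQ}{\widehat{Q}}

\title{Sharp thresholds for the convergence of data-dependent meshes for the Fokker-Planck equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jensen, Merle and Prohl approximate the {\em Fokker-Planck equation} by a histogram whose cells each contain $k$ out of $M$ Euler samples. We ask when the {\em mesh itself} converges, cell by cell. For Gessaman's rule the sharp condition is $k\gg M^{1/(d+1)}$. For the longest-edge binary tree it is $k\gg\log M$ in the plane, but only $k\to\infty$ for $d\geq3$. For $k\to\infty$ we also compute the limiting mismatch at and below these thresholds. It does not depend on the equation.
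\end{abstract}

\section{Introduction}

Let $d\geq2$ and $T>0$. The solution of the {\em Fokker-Planck equation}
\begin{equation*}
\partial_t\rho=-\sum_{i}\partial_i(b_i\rho)+\frac12\sum_{i,l}\partial_i\partial_l\big((\sigma\sigma^\top)_{il}\,\rho\big)\qquad\text{on }(0,T]\times\R^d
\end{equation*}
is the density of the diffusion with drift $b$ and diffusion matrix $\sigma$. The method of Jensen, Merle and Prohl \cite{JMP} starts from $M$ independent runs of the Euler scheme
\begin{equation*}
Y^{j+1}=Y^j+\tau\,b(Y^j)+\sigma(Y^j)\big(W_{(j+1)\tau}-W_{j\tau}\big),\qquad \tau=T/J .
\end{equation*}
We keep $J$ fixed and write $\mu$ for the law of $Y^J$ and $p$ for its density. The $M$ terminal values determine a partition $\hP$ of $\R^d$ into $R=M/k$ boxes with $k=k_M$ points each. The estimator is $\widehat p=1/(R\operatorname{vol}Q)$ on each $Q\in\hP$. Two rules for $\hP$ are used in \cite{JMP}.
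\begin{itemize}
\item[a)] {\bf Gessaman's rule} \cite{Ge}, with $R=N^d$. Cut $\R^d$ along the first axis into $N$ slabs with equal counts. Cut each slab likewise along the second axis, and continue up to axis $d$.
\item[b)] {\bf The BTC-rule} (Binary Tree Cuboid), with $R=2^\kappa$. Starting from $\R^d$, cut every cell at its sample median along its longest edge, $\kappa$ times. Among equally long edges, in particular infinite ones, take the lowest index.
\end{itemize}
To fix the cuts, we take boxes to be products of intervals $[a,b)$. A cut which is to leave $m$ points below it passes through the $(m+1)$-th point, called its {\em pivot}.

In \cite{JMP} the mesh is part of the output. It is plotted, it is said to adapt to the solution, and its interpretability is listed as an advantage of the method. This raises a question: {\em is the mesh a feature of the solution, or of the sample?}

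To make this precise, let $\cP^*$ be the {\em exact mesh}, obtained from the same rule with quantiles of $\mu$ in place of sample quantiles. If an exact BTC cell has several finite longest edges, we take the axis used by the sample tree at the same node if it is one of them, and otherwise the lowest index. Such ties are exceptional, and for product densities they do not matter; see Remark \ref{rem:ties}. We compare partitions through the {\em mismatch}
\begin{equation*}
\delta(\cP,\cP'):=1-\sum_{Q\in\cP}\ \max_{Q'\in\cP'}\mu(Q\cap Q').
\end{equation*}
This is the smallest error probability with which the $\cP'$-cell of a point drawn from $\mu$ can be guessed from its $\cP$-cell. Since the cells shrink, $\delta\to0$ requires the cuts to be accurate relative to the width of a cell.

Let $\langle z\rangle$ be the distance from $z\in\R$ to the nearest integer. For a standard normal variable $G$ put
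\begin{equation*}
\Psi(v):=1-\E\langle\sqrt v\,G\rangle=\frac34+\frac2{\pi^2}\sum_{n=1,3,5,\dots}\frac{e^{-2\pi^2n^2v}}{n^2}.
\end{equation*}
This function decreases strictly from $\Psi(0)=1$ to $\Psi(\infty)=\frac34$. Our main results assume only that $\sigma\sigma^\top$ is uniformly elliptic.

\begin{theorem}\label{thm:main}
Let $R\to\infty$ and $k\to\infty$. The following limits hold in probability.
\begin{itemize}
\item[(a)] For Gessaman's rule, if $N/k\to\lambda\in[0,\infty]$, then
\[\delta(\hP,\cP^*)\to1-\int_0^1\Psi\big(\lambda v(1-v)\big)\,\mathrm dv.\]
\item[(b)] For the BTC-rule with $d=2$, if $\kappa/k\to\lambda\in[0,\infty]$, then
\[\delta(\hP,\cP^*)\to1-\Psi(\lambda/12)\,\Psi(\lambda/24).\]
\item[(c)] For the BTC-rule with $d\geq3$, we have $\delta(\hP,\cP^*)\to0$.
\end{itemize}
\end{theorem}

The limits involve neither $b$ and $\sigma$ nor the initial law. When they are positive, no other deterministic mesh can serve as a limit either.

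\begin{theorem}\label{thm:threshold}
Let $R\to\infty$, and consider the condition
\begin{equation}\label{eq:threshold}
\begin{cases}
k/M^{1/(d+1)}\to\infty&\text{for Gessaman's rule},\\
k/\log M\to\infty&\text{for the BTC-rule with }d=2,\\
k\to\infty&\text{for the BTC-rule with }d\geq3.
\end{cases}
\end{equation}
If \eqref{eq:threshold} holds, then $\delta(\hP,\cP^*)\to0$ in probability. If it fails, there is no sequence of non-random partitions $\cP$ into $R$ Borel sets of mass $1/R$ with $\delta(\hP,\cP)\to0$ in probability.
\end{theorem}

\begin{example}
For $d=2$, Theorem \ref{thm:main} gives the following limits of the mismatch.
\begin{center}
\begin{tabular}{lccc}
\toprule
&$k\asymp M^{1/2}$&$k\asymp M^{1/4}$&$k\asymp(\log M)^{1/2}$\\
\midrule
Gessaman's rule&$0$&$1/4$&$1/4$\\
BTC-rule&$0$&$0$&$7/16$\\
\bottomrule
\end{tabular}
\end{center}
Gessaman's estimator is $\mathbb L^1$-consistent in all three regimes \cite[Thm.~3.5]{JMP}. Thus the estimator can converge while its mesh does not.
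\end{example}

The special role of the plane comes from a balance of scales. A BTC cell $m$ levels above the leaves is about $2^{m/d}$ leaves wide and contains $2^mk$ points. Its median is therefore misplaced by about $2^{m(1/d-1/2)}k^{-1/2}$ leaf widths. These errors are summable for $d\geq3$, while all levels contribute equally for $d=2$. The same mechanism underlies the matching theorem of Ajtai, Koml\'os and Tusn\'ady \cite{AKT}, from which we borrow the idea of following a point through successive affine deformations of cells. The BTC-rule has an additional difficulty. The longest edge is a discontinuous function of the cell, and one wrong axis may change a whole subtree. We overcome this by showing that the limiting aspect ratios of exact cells have no atoms.

Earlier work mostly concerns the estimator, or the masses and sizes of cells. Consistency of the estimator is studied in \cite{Ge,LN,JMP}. The laws of the cell masses go back to Wald \cite{Wa} and Tukey \cite{Tu}; see \cite{WZ} for median trees. For uniform data and cyclic axes, Bazzani and Dasgupta \cite[Lemma 5]{BD} bound the masses and aspect ratios of all leaves when $k\gtrsim\log M$. That logarithm comes from a union bound and occurs in every dimension. Exact median trees with prescribed axes appear in \cite{NIO}, and the fluctuation of a single regression split is analysed in \cite{BY}. The closest result we know is that of Zhang, Wang and Zhang \cite[Thm.~3.10]{ZWZ}, who prove consistency of the cuts of a median tree with prescribed axes up to a {\em fixed} depth. Our theorems determine how fast the depth may grow, and they also cover cyclic axes; see Remark \ref{rem:cyclic}.

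Section \ref{sec:exact} states the assumptions and describes the exact BTC mesh. Section \ref{sec:proofs} proves the two theorems. Section \ref{sec:cons} shows that, under \eqref{eq:threshold}, $\widehat p$ is equivalent to the ordinary histogram on $\cP^*$. It also shows that, for product densities in the plane, no prescribed choice of axes avoids the logarithm.

\section{Assumptions and the exact mesh}\label{sec:exact}

\subsection{Assumptions on the data}

The initial law is arbitrary. We assume the following, which is weaker than (A1)--(A3) in \cite{JMP}.
\begin{itemize}
\item[{\bf (A)}] $b$ and $\sigma$ are measurable, and $\sigma\sigma^\top\geq\theta\,\mathrm{Id}$ for some $\theta>0$.
\end{itemize}
Given $Y^{J-1}$, the vector $Y^J$ is Gaussian with covariance at least $\theta\tau\,\mathrm{Id}$. Hence $\mu$ is the convolution of a probability measure with $\mathcal N(0,\theta\tau\,\mathrm{Id})$. So $p$ is positive and real-analytic, and every group of coordinates has a smooth distribution function and a positive density. Since $p$ is integrable, no $\partial_ip$ vanishes identically. By analyticity,
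\begin{equation}\label{eq:nondeg}
a_i:=\partial_i\ln p\neq0\quad\text{almost everywhere}\qquad(i=1,\dots,d).
\end{equation}
Constants below may depend on $d$ and $\mu$, and on a node or address that has been fixed. They never depend on $M$, $k$ or the running depth.

\subsection{Geometry of the exact BTC tree}

Consider the box with centre $c$ and vector of edge lengths $\ell$. Let $q_i(c,\ell,u)\in(0,1)$ be the relative position of the cut along axis $i$ which leaves the fraction $u$ of its mass below. Writing $\circ$ for the coordinatewise product, $q=q_i(c,\ell,u)$ solves
\[
\int_{[0,1]^d\cap\{t_i<q\}}p\big(c+\ell\circ(t-\tfrac12)\big)\,\mathrm dt=u\int_{[0,1]^d}p\big(c+\ell\circ(t-\tfrac12)\big)\,\mathrm dt .
\]
By the implicit function theorem, $q_i$ is smooth on $\R^d\times\R^d\times(0,1)$. Taylor expansion gives, locally uniformly,
\begin{equation}\label{eq:q}
q_i(c,0,u)=u,\qquad q_i(c,\ell,\tfrac12)=\tfrac12+\tfrac18a_i(c)\,\ell_i+O(|\ell|^2).
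\end{equation}

An {\em exact tree} is an infinite tree grown by the BTC-rule with medians of $\mu$, where ties between finite longest edges are resolved in any way. An {\em address} $w=(w_0,w_1,\dots)\in\{0,1\}^{\mathbb N_0}$ selects the lower child at depth $j$ if $w_j=0$, and the upper child otherwise. Let $Q_j=Q_j(w)$ be the node of depth $j$ on this path, with centre $c_j$, edge lengths $\ell_j$ and cut axis $i_j$. Since $\mu(Q_j)=2^{-j}$, the address of a point drawn from $\mu$ has the coin-tossing law $\beta$. Put $s_j:=2^{-j/d}$.

\begin{lemma}\label{lem:regular}
For every exact tree, $\beta$-almost every address is {\em regular}. This means that there are $j_*$ and $\eta>0$ with the following properties.
\begin{itemize}
\item[(i)] $Q_{j_*}$ is bounded, and the edges of all its descendants of depth $j$ lie between $C^{-1}s_j$ and $Cs_j$. In particular, $Q_j$ shrinks to a point $x$.
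\item[(ii)] For $j\geq j_*$, edge $i_j$ of $Q_j$ is at least $e^\eta$ times as long as every other edge. If $d=2$, then also $i_{j+1}\neq i_j$.
\end{itemize}
\end{lemma}

\begin{proof}
{\bf Step 1:} (Size of the cells) While $Q_j$ is unbounded, an infinite edge is cut. Cutting a line gives a half-line, and cutting a half-line gives a bounded edge with probability $\frac12$. So almost every path reaches a bounded node $B$.

On $B$ the density is bounded above and below. Hence all cuts inside $B$ have relative position in $[\varepsilon_B,1-\varepsilon_B]$ for some $\varepsilon_B>0$. Cutting a longest edge therefore cannot raise the aspect ratio above the maximum of its previous value and $1/\varepsilon_B$. Descendants of depth $j$ have volume of order $2^{-j}$, and (i) follows.

{\bf Step 2:} (Limiting shapes) We stay inside $B$. Let $\nu_{j,i}$ be the number of cuts along axis $i$ at depths below $j$, and let $L_{j,i}:=\ln(2^{\nu_{j,i}}\ell_{j,i})$. A cut along axis $i$ moves the centre by $\pm\ell_{j,i}/4+O(s_j^2)$. By \eqref{eq:q}, it changes $L_{j,i}$ by $\mp a_i(c_j)\ell_{j,i}/4+O(s_j^2)$. Thus, for every $i$,
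\[
L_{j+1,i}-L_{j,i}=-a_i(c_j)(c_{j+1,i}-c_{j,i})+O(s_j^2).
\]
So $L_{j,i}$ converges to a limit $L_i(x)$. Since $a_i(c_m)=a_i(c_j)+O(s_j)$ for $m\geq j$, summation gives
\begin{equation}\label{eq:L}
L_i(x)=L_{j,i}-a_i(c_j)(x_i-c_{j,i})+O(s_j^2),
\end{equation}
uniformly in $x\in B$.

{\bf Step 3:} (No atoms) Fix $i\neq l$, $t\in\R$ and $\alpha>0$. Let $Q\subset B$ be a node of large depth $j$ which meets $\{|a_i|>\alpha\}$. By \eqref{eq:L}, the function $L_i-L_l$ is within $O(s_j^2)$ of an affine function on $Q$. The slope of this affine function in direction $i$ is at least $\alpha/2$ in modulus. Hence $\{L_i-L_l=t\}$ carries a fraction $O(s_j/\alpha)$ of the mass of $Q$. We sum over $Q$, let $j\to\infty$, and then let $\alpha\to0$. By \eqref{eq:nondeg}, the set $B\cap\{L_i-L_l=t\}$ is $\mu$-null.

There are countably many nodes $B$. So almost surely $L_i-L_l\notin(\ln2)\mathbb Z$ for all $i\neq l$. Then $\log_2(\ell_{j,i}/\ell_{j,l})$ converges modulo $1$ to a non-zero limit, which gives the gap in (ii). For $d=2$, each cut changes $\log_2(\ell_{j,1}/\ell_{j,2})$ by $1+o(1)$ in the direction of zero. This number therefore ends up alternating between $(0,1)$ and $(-1,0)$, and the axes alternate.
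\end{proof}

\begin{lemma}\label{lem:grid}
Let $w$ be regular and let $j_0$ be large. Then no ties occur below $Q_{j_0}$, and every descendant of $Q_{j_0}$ of depth $j$ is cut along $i_j$. Compare such a descendant with the corresponding cell of the uniform grid obtained by bisecting $Q_{j_0}$ at midpoints along $i_{j_0},\dots,i_{j-1}$. Their faces differ by $O(s_{j_0}^2)$, and their edge lengths by a factor $1+O(s_{j_0})$.
\end{lemma}

\begin{proof}
We use induction on $j$. By \eqref{eq:q}, a cut at depth $j$ has relative position $\frac12+O(s_j)$. It multiplies the ratio of the edge lengths by $1+O(s_j)$, and it raises the largest face error by $O(s_j^2)$. Summing from $j_0$ gives both bounds. They apply in particular to $Q_j$. So all descendants of depth $j$ have the edges of $Q_j$ up to a factor $1+O(s_{j_0})$, and Lemma \ref{lem:regular}(ii) forces the axis $i_j$.
\end{proof}

\begin{remark}\label{rem:ties}
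The boxes obtainable by median cuts in any order form a countable family, which is equivariant under rescaling of the axes. After almost every such rescaling there are thus no ties, and $\cP^*$ is non-random.

Ties do occur in the symmetric Examples 1.2 and 1.3 of \cite{JMP}, where $\mu$ is a product measure. For a product measure, the median of an edge does not depend on the other edges. The cell of $x$ at a large depth $\kappa$ is then obtained by cutting the $\kappa$ longest of the successive edges containing the coordinates of $x$. It is unique unless there is a tie at depth $\kappa-1$, which Lemma \ref{lem:regular} excludes for almost every $x$ and large $\kappa$. So all exact meshes coincide outside a set of mass $o(1)$, and $\cP^*$ may be replaced by a fixed one.
\end{remark}

\section{Convergence of the data-dependent meshes}\label{sec:proofs}

For a sample cell $\hQ$ define the {\em overlap}
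\[
\omega:=R\max_{Q\in\cP^*}\mu(\hQ\cap Q)\in[0,1].
\]
Then $1-\delta(\hP,\cP^*)$ is the average of $\omega$ over the $R$ sample cells.

\subsection{The law of a single cut}

The following lemma applies to both rules, and to median trees with prescribed axes. Let $\cG_j$ be generated by the indices and positions of the pivots of all cuts at depths below $j$, together with the allocation of the sample indices to the nodes of depth $j$. We write $\mathcal W$ for the $1$-Wasserstein distance.

\begin{lemma}\label{lem:cut}
Given $\cG_j$, the subtrees at different nodes of depth $j$ are independent. Let $B$ be such a node with $n$ points, and let $1\leq m<n$. Let $U_m$ be the fraction of $\mu(B)$ below the $(m+1)$-th point along the cut axis. Then, with $u=m/n$,
\[
\mathcal W\Big(\operatorname{Law}(U_m\mid\cG_j),\ \mathcal N\big(u,\tfrac{u(1-u)}n\big)\Big)\leq\frac{C(d)}n .
\]
\end{lemma}

\begin{proof}
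We first argue as in \cite{Wa,Tu}. Fix a possible configuration of pivots and allocations. Up to a null set, it occurs exactly when each remaining point lies in its allocated node. This is a product event. So, given $\cG_j$, the remaining points are independent, each with law $\mu$ conditioned on its node. This proves the first claim.

An earlier pivot can belong to $B$ only by lying on one of its lower faces. Almost surely each face carries at most one sample point, so $B$ contains $r\leq d$ earlier pivots. Apply the distribution function of the cut coordinate under $\mu(\cdot\mid B)$ to the other points. This gives uniform order statistics $V_1<\dots<V_{n-r}$, which we extend by $0$ and $1$ outside this range of indices. Then
\begin{equation}\label{eq:sandwich}
V_{m+1-r}\leq U_m\leq V_{m+1}.
\end{equation}
In particular, $U_m$ is within $C/n$ of $V:=V_{m+1}$ in conditional mean.

Write $V=\Gamma/(\Gamma+\Gamma')$, where $\Gamma$ and $\Gamma'$ are independent sums of $m+1$ and $(n-r-m)_+$ standard exponential variables. The mean central limit theorem \cite{Go} states that a sum of i.i.d.\ variables $\zeta_1,\dots,\zeta_s$ with mean $0$ and variance $1$ is within $\mathcal W$-distance $\E|\zeta_1|^3$ of $\mathcal N(0,s)$. Hence
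\[(V-u)(\Gamma+\Gamma')=(1-u)\Gamma-u\Gamma'\]
is within distance $C$ of $\mathcal N(0,nu(1-u))$. Finally, $V$ is independent of $\Gamma+\Gamma'$, so $\E|(V-u)(\Gamma+\Gamma'-n)|\leq C$. Division by $n$ finishes the proof.
\end{proof}

In a median tree, fix an address and let $\hQ_j$ be the sample node of depth $j$. It contains $n_j=k2^{\kappa-j}$ points. Let $\frac12+\xi_j$ be the fraction of its mass below its cut, and put $\varrho_j:=\sum_{m<j}|\xi_m|$. Lemma \ref{lem:cut} gives
\begin{equation}\label{eq:moments}
\E\big[|\xi_j|\,\big|\,\cG_j\big]\leq Cn_j^{-1/2},\qquad\E\varrho_j\leq Cn_j^{-1/2},\qquad\E\big[\varrho_j|\xi_j|\big]\leq Cn_j^{-1}.
\end{equation}
Moreover, for $\cG_{j_1}$-measurable vectors $\gamma_j$,
\begin{equation}\label{eq:gauss}
\mathcal W\bigg(\operatorname{Law}\Big(\sum_{j=j_1}^{\kappa-1}\gamma_j\xi_j\,\Big|\,\cG_{j_1}\Big),\ \mathcal N\Big(0,\sum_{j=j_1}^{\kappa-1}\frac{\gamma_j\gamma_j^\top}{4n_j}\Big)\bigg)\leq C\sum_{j=j_1}^{\kappa-1}\frac{|\gamma_j|}{n_j}.
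\end{equation}
To see this, test against a $1$-Lipschitz function and replace $\xi_{\kappa-1},\xi_{\kappa-2},\dots$ in turn by independent Gaussian variables. At step $j$, condition on $\cG_j$ and apply Lemma \ref{lem:cut}.

\subsection{Gessaman's rule}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
For $v\in(0,1)^d$, consider the exact cell and the sample cell with indices $m_i=\lfloor Nv_i\rfloor$. Then $1-\delta=\int\omega(v)\,\mathrm dv$. Fix $v$.

{\bf Step 1:} (Position of the cell) Let $G_i(B,u)$ be the $u$-quantile of $x_i$ under $\mu$, conditioned on $(x_1,\dots,x_{i-1})$ lying in a bounded box $B$. The conditional distribution function is a quotient of two averages over $B$. So $G_i$ is smooth in $u$ and in the faces of $B$, also where $B$ degenerates, and $\partial_uG_i>0$.

The $i$-th edge of the exact cell has endpoints $G_i(B,m_i/N)$ and $G_i(B,(m_i+1)/N)$, where $B$ is the product of the preceding edges. Hence the exact cells converge to a point and have edges of order $1/N$. For the sample cell the endpoints are $G_i(\widehat B,U^{(i)})$ and $G_i(\widehat B,\widetilde U^{(i)})$. Here $U^{(i)}$ and $\widetilde U^{(i)}$ are variables as in Lemma \ref{lem:cut}, with $n=kN^{d-i+1}$.

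For $i<d$, these variables differ from $m_i/N$ and $(m_i+1)/N$ by $O_\PP(k^{-1/2}N^{-1})$. By induction on $i$, the first $d-1$ edges of the two cells agree up to $o_\PP(1/N)$. For $i=d$ we have $U^{(d)}\to v_d$. By \eqref{eq:sandwich}, the difference $\widetilde U^{(d)}-U^{(d)}$ lies between sums of $k-r$ and $k+r$ spacings of $kN-r$ uniform variables. So $N(\widetilde U^{(d)}-U^{(d)})\to1$ in probability.

Call a node of depth $d-1$ a {\em column}. Let $B(z)$ be the part of the exact column between the conditional quantiles $z/N$ and $(z+1)/N$ of $x_d$. We have shown that the sample cell equals $B(NU^{(d)})$ up to a set of mass $o_\PP(1/R)$. The exact cells of the column are the sets $B(z)$ with integer $z$. Therefore
\[
\omega(v)=1-\langle NU^{(d)}\rangle+o_\PP(1).
\]

{\bf Step 2:} (Moments) Put $u=m_d/N$. By Lemma \ref{lem:cut}, the law of $NU^{(d)}-m_d$ given $\cG_{d-1}$ is within $C/k$ of $\mathcal N(0,u(1-u)N/k)$. So the conditional mean of $1-\langle NU^{(d)}\rangle$ tends uniformly to $\Psi(\lambda v_d(1-v_d))$. If $v_1\neq v_1'$, then for large $N$ the points $v$ and $v'$ select different columns, which are independent given $\cG_{d-1}$. By bounded convergence, the mean of $\int\omega\,\mathrm dv$ tends to $\int_0^1\Psi(\lambda t(1-t))\,\mathrm dt$ and its variance tends to zero.
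\end{proof}

\subsection{The BTC-rule}

Fix an exact tree and a regular address with limit point $x$. Put $h:=s_\kappa=R^{-1/d}$. Hats denote sample quantities along the same address. For $j\geq j_*$, consider the piecewise linear function on edge $i_j$ of $Q_j$ which is $0$ at the endpoints and $1$ at the exact cut. Let $t_j\in[0,1]$ be its value at $x_{i_j}$. With the unit vectors $e_i$, define
\[
Z:=\Big(\frac{\widehat c_{\kappa,i}-c_{\kappa,i}}{\ell_{\kappa,i}}\Big)_{i=1}^d,\qquad
S:=\sum_{j=j_*}^{\kappa-1}\gamma_j\xi_j,\qquad\gamma_j:=t_j\,\frac{\ell_{j,i_j}}{\ell_{\kappa,i_j}}\,e_{i_j}.
\]
Thus $Z$ is the displacement of the leaf in units of its edges.

\begin{lemma}\label{lem:disp}
Let $k,\kappa\to\infty$. On the event that the sample path uses the axes $i_0,\dots,i_{j_*-1}$,
\[
\widehat\ell_{\kappa,i}/\ell_{\kappa,i}=1+O_\PP(k^{-1/2})\quad(i=1,\dots,d),\qquad Z=S+O_\PP(k^{-1/2}).
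\]
Moreover, $\E|S|\leq Ck^{-1/2}$ for $d\geq3$, and $\E|S|\leq C\kappa k^{-1/2}$ for $d=2$.
\end{lemma}

\begin{proof}
By \eqref{eq:moments} we may assume $\varrho_\kappa\leq\varepsilon_0$ for a small constant $\varepsilon_0$. Let $x+u_j$ be the image of $x$ under the coordinatewise increasing affine map of $Q_j$ onto $\hQ_j$. Put
\[g_{j,i}:=\ln(\widehat\ell_{j,i}/\ell_{j,i}),\qquad r_j:=|u_j|+|g_j|.\]
When $r_j\leq1$, we have $\widehat c_j-c_j=u_j+O(s_j|g_j|)$.

{\bf Step 1:} (The axes agree) By the implicit function theorem, the faces of $\hQ_{j_*}$ are smooth functions of $(\xi_0,\dots,\xi_{j_*-1})$. Hence $r_{j_*}\leq C\varrho_{j_*}$.

Let $j\geq j_*$ and suppose that $r_j\leq\min(1,\eta/3)$. By Lemma \ref{lem:regular}(ii), $\hQ_j$ is cut along $i=i_j$. The relative positions of the two cuts are $q=q_i(c_j,\ell_j,\frac12)$ and $\widehat q=q_i(\widehat c_j,\widehat\ell_j,\frac12+\xi_j)$. The smooth function $q_i(c,\ell,u)-u$ vanishes at $\ell=0$. So its derivatives in $c$ and $u$ are $O(|\ell|)$, and those in $\ell$ are $O(1)$. Since $|\widehat\ell_j-\ell_j|\leq Cs_jr_j$, this gives
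\begin{equation}\label{eq:qhat}
|\widehat q-q-\xi_j|\leq Cs_j(r_j+|\xi_j|).
\end{equation}
Direct computation gives, for either child,
\begin{equation}\label{eq:step}
u_{j+1}-u_j=t_j\,\widehat\ell_{j,i}\,(\widehat q-q)\,e_i .
\end{equation}
Also, $g_{j+1}-g_j$ equals $\ln(\widehat q/q)\,e_i$ or $\ln\big((1-\widehat q)/(1-q)\big)e_i$, and $q,\widehat q$ stay in a compact subset of $(0,1)$. Therefore
\[r_{j+1}\leq(1+Cs_j)r_j+C|\xi_j|.\]
Since $\sum s_j<\infty$, induction gives $r_j\leq C\varrho_j$ for all $j_*\leq j\leq\kappa$, provided that $\varepsilon_0$ is small. This proves the claim on the edges.

{\bf Step 2:} (Linearisation) By \eqref{eq:qhat} and \eqref{eq:step},
\[
u_{j+1}-u_j=t_j\ell_{j,i_j}\xi_j\,e_{i_j}+O\big(s_j^2\varrho_{j+1}+s_j\varrho_j|\xi_j|\big).
\]
We have
\begin{equation}\label{eq:scales}
s_jn_j^{-1/2}=hk^{-1/2}\,2^{-(\kappa-j)(1/2-1/d)}\leq hk^{-1/2}.
\end{equation}
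By \eqref{eq:moments}, the remainders have total mean at most $Chk^{-1/2}\sum_j(s_j+n_j^{-1/2})\leq Chk^{-1/2}$. The terms $u_{j_*}$ and $\widehat c_\kappa-c_\kappa-u_\kappa$ are also $O_\PP(hk^{-1/2})$. This proves the expansion of $Z$. The bounds on $\E|S|$ follow from \eqref{eq:moments}, \eqref{eq:scales} and $|\gamma_j|\leq Cs_j/h$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b) and (c)]
{\bf Step 1:} (Reduction to a fixed exact tree) Let $\varepsilon>0$. For each exact tree $\cT$, choose a depth $D(\cT)$ such that the set $\Omega(\cT)$ of regular addresses with $j_*\leq D(\cT)$ has $\beta$-measure at least $1-\varepsilon$. Viewed as labellings of the nodes by axes, the exact trees form a compact set in the product topology. So there are $\cT_1,\dots,\cT_n$ such that every exact tree has the axes of some $\cT_a$ at all depths below $D(\cT_a)$. Let $A_a$ be the event that the sample tree has these axes.

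Let $\cT^*$ be the exact tree which defines $\cP^*$. Up to a fixed depth there are finitely many possible exact nodes, and all the variables $\xi_j$ tend to zero in probability. By induction on the depth, with probability tending to one, each sample node has the same infinite faces as the corresponding node of $\cT^*$ and nearly the same finite ones. Its axis is then admissible for the exact node, so $\cT^*$ uses it too. Hence $\PP(\bigcup_aA_a)\to1$.

On $A_a$, the trees $\cT^*$ and $\cT_a$ have the same path along each $w\in\Omega(\cT_a)$, because no later ties occur on it. By Lemma \ref{lem:grid}, they also agree below $Q_{j_0}(w)$ for large $j_0$. We now work with $\cT_a$ and $w\in\Omega(\cT_a)$.

If $d\geq3$, Lemma \ref{lem:disp} gives $\omega(w)\to1$ in probability on $A_a$. Bounded convergence gives $\delta\leq\varepsilon+o_\PP(1)$, which proves (c). From now on, $d=2$.

{\bf Step 2:} (The overlap) Take $j_0=\lceil2\kappa/3\rceil$, so that $s_{j_0}\asymp h^{2/3}$. Inside a fixed bounded node, the points within distance $\kappa^2h$ of the boundary of their node of depth $j_0$ have mass $O(\kappa^2h^{1/3})$. By the Borel--Cantelli lemma, almost every $x$ avoids this set for large $\kappa$. On $A_a$, Lemma \ref{lem:disp} gives $|Z|\leq\kappa$ outside an event of vanishing probability. Then $\hQ_\kappa\subset Q_{j_0}$.

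On $Q_{j_0}$ the density is constant up to a factor $1+o(1)$. By Lemma \ref{lem:grid}, the exact leaves in $Q_{j_0}$ have faces within $o(h)$ of a uniform grid with spacings $\ell_{\kappa,i}(1+O(h^{2/3}))$. By Lemma \ref{lem:disp}, the faces of $\hQ_\kappa$ are within $o_\PP(h)$ of those of a grid cell translated by $S$ grid units. So, on $A_a$,
\begin{equation}\label{eq:overlap}
\omega(w)=f(S)+o_\PP(1),\qquad f(z):=(1-\langle z_1\rangle)(1-\langle z_2\rangle).
\end{equation}

{\bf Step 3:} (The law of $S$) Since $|\gamma_j|\leq C\sqrt{n_j/k}$, the right-hand side of \eqref{eq:gauss} is $O(1/k)$. The covariance matrix in \eqref{eq:gauss} is diagonal. If $\kappa-j$ equals $2m+1$ or $2m+2$, then axis $i_j$ is cut $m+1$ times at the depths $j,\dots,\kappa-1$, because the axes alternate. So $\ell_{j,i_j}/\ell_{\kappa,i_j}=2^{m+1}(1+O(s_j))$, and
\[
\frac{|\gamma_j|^2}{4n_j}=t_j^2\,(1+O(s_j))\cdot\begin{cases}1/(2k)&\text{if $\kappa-j$ is odd},\\1/(4k)&\text{if $\kappa-j$ is even}.\end{cases}
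\]
By Lemma \ref{lem:grid}, $t_j=2\langle y_j\rangle+O(s_j)$, where $y_j=\sum_{m\geq0}w_{j+2m}2^{-m-1}$. Under $\beta$, the variable $2\langle y_j\rangle$ is uniform on $[0,1]$. Birkhoff's ergodic theorem for the shift by two places shows that, for almost every $w$, the averages of $t_j^2$ over even $j$ and over odd $j$ both tend to $\frac13$. The two variances are therefore
\begin{equation}\label{eq:var}
(1+o(1))\frac{\kappa}{12k}\qquad\text{and}\qquad(1+o(1))\frac{\kappa}{24k}.
\end{equation}
This remains true if the sum defining $S$ starts at any fixed $j_1\geq j_*$. Call that sum $S'$; it differs from $S$ by $O_\PP(k^{-1/2})$. Since $f$ is Lipschitz, \eqref{eq:gauss} gives the uniform convergence
\[
\E[f(S')\mid\cG_{j_1}]\to\Phi:=\Psi(\lambda/12)\,\Psi(\lambda/24).
\]

{\bf Step 4:} (Averaging over addresses) For two different addresses, choose $j_1$ beyond the depth where they separate. Their sums $S'$ are then independent given $\cG_{j_1}$. Hence $\E[f(S(w))f(S(w'))]\to\Phi^2$ for almost all pairs. It follows that
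\[\int_{\Omega(\cT_a)}f(S)\,\mathrm d\beta\to\beta(\Omega(\cT_a))\,\Phi\qquad\text{in }\mathbb L^2(\PP).\]
With \eqref{eq:overlap} and bounded convergence, we obtain $|1-\delta-\Phi|\leq\varepsilon+o_\PP(1)$ on each $A_a$. This proves (b).
\end{proof}

\subsection{Sharpness of the thresholds}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Condition \eqref{eq:threshold} says that $k\to\infty$ and, in cases (a) and (b) of Theorem \ref{thm:main}, that $\lambda=0$. This proves the first claim. If \eqref{eq:threshold} fails, then along a subsequence either $k$ is constant, or we are in case (a) or (b) with $\lambda>0$. Let $\cP$ be non-random with $R$ cells of mass $1/R$. We now define $\omega$ and $\delta$ relative to $\cP$, and show that $\E\delta\not\to0$.

{\bf Step 1:} ($k$ constant) The {\em core} of $Q\in\cP$ consists of the points of $Q$ whose coordinates all lie between their $\frac1{4d}$- and $(1-\frac1{4d})$-quantiles under $\mu(\cdot\mid Q)$. It has mass at least $1/(2R)$. Call $Q$ {\em crowded} if its core contains more than $k$ sample points. By the Poisson limit, this has probability at least some $c(k)>0$ for large $R$.

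A sample cell is a box with $k$ points, so it omits a point of each crowded core. It then lies on one side of a coordinate hyperplane through that point. Thus it covers at most the fraction $1-\frac1{4d}$ of a crowded cell.

Assign each sample cell to a cell of $\cP$ with which it shares the most mass. Then $\delta$ is the total mass of the parts of cells of $\cP$ not covered by sample cells assigned to them. At most $R\delta$ cells receive no sample cell. Both partitions have $R$ cells, so at most $R\delta$ cells receive two or more. At most $4dR\delta$ crowded cells receive fewer than two. Hence $(4d+1)\E\delta\geq c(k)$.

{\bf Step 2:} ($k\to\infty$ and $\lambda>0$) For Gessaman's rule, let $A$ be the sure event and take addresses with $v_d\in[\frac14,\frac34]$. Let $B(z)$ be as in the proof of (a), and put $\zeta=NU^{(d)}$.

For the BTC-rule, use Step 1 of the previous proof with $\varepsilon=\frac12$. Along a further subsequence, some $A=A_a$ has probability bounded below. Take addresses in $\Omega(\cT_a)$, put $\zeta=S$, and let $B(z)=Q_\kappa+z\circ\ell_\kappa$ for $|z|\leq\kappa$.

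In both cases, on $A$ the sample cell equals $B(\zeta)$ up to mass $o_\PP(1/R)$. Uniformly in $z$ and $z'$,
\[R\,\mu\big(B(z)\cap B(z')\big)=\prod_i(1-|z_i-z_i'|)_++o(1).\]
By Lemma \ref{lem:cut}, or by \eqref{eq:gauss} and \eqref{eq:var}, $\zeta$ is within $\mathcal W$-distance $o(1)$ of a Gaussian vector with independent coordinates. Their variances eventually exceed a positive constant which does not depend on the address.

For $0<\alpha<\frac1{10}$, let $F$ be the set of $z$ such that $B(z)$ shares mass at least $(1-\alpha)/R$ with some cell of $\cP$. Let $z,z'\in F$ with $|z-z'|_\infty\leq\frac12$. Then $B(z)$ and $B(z')$ share mass at least $(\frac14-o(1))/R$, so they belong to the same cell. That cell has mass $1/R$, so they share at least $(1-2\alpha)/R$. Hence $|z-z'|_\infty\leq3\alpha$ for large $R$.

Thus the $\alpha$-neighbourhood of $F$ has measure $O(\alpha)$ in every unit cube, and the Gaussian vector lies in it with probability $O(\alpha)$. Consequently
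\[\PP\big(A\cap\{\omega>1-\alpha/2\}\big)\leq C\alpha+o(1),\]
with $C$ independent of the address. For small $\alpha$ this is eventually less than $\PP(A)/2$. Integrating over the addresses, Fatou's lemma gives $\liminf\E\delta>0$ along the subsequence.
\end{proof}

\begin{remark}\label{rem:cyclic}
The statements for the BTC-rule also hold for the classical median tree with cyclic axes. Almost every path again reaches a bounded node $B$. Inside $B$ the edges decay geometrically, because the cuts have relative position in $[\varepsilon_B,1-\varepsilon_B]$. Then \eqref{eq:q} gives Lemma \ref{lem:regular}(i). The gap in (ii) was used only to identify the axes, which are now prescribed.
\end{remark}

\section{Consequences for the algorithm}\label{sec:cons}

\subsection{Using one sample for both mesh and estimator}

Let $\mu_M$ be the empirical measure of the sample. Let $\widetilde p=\mu_M(Q)/\operatorname{vol}Q$ on $Q\in\cP^*$ be the ordinary histogram on the unknown exact mesh. At a typical point, its bias is of order $h=R^{-1/d}$ and its noise is of order $k^{-1/2}$.

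\begin{corollary}
Assume $R\to\infty$ and \eqref{eq:threshold}. If $X$ has law $\mu$ and is independent of the sample, then, for either rule,
\[\widehat p(X)-\widetilde p(X)=o_\PP\big(R^{-1/d}+k^{-1/2}\big).\]
\end{corollary}

\begin{proof}
As before, we may work with a fixed exact tree. Draw $X$ by first choosing an address and then sampling from $\mu$ conditioned on its exact cell $Q$. Fix the address. Under \eqref{eq:threshold}, the proof of Theorem \ref{thm:main} shows that the faces of the corresponding sample cell $\hQ$ are within $o_\PP(h)$ of those of $Q$. So $X\in\hQ$ with probability tending to one. The averages $p_Q$ and $p_{\hQ}$ of $p$ over the two cells differ by $o_\PP(h)$.

Let $F$ be the $\varepsilon h$-neighbourhood of $\partial Q$. Then $\mu(F)\leq C\varepsilon/R$, and $Q\triangle\hQ\subset F$ with probability tending to one. For any law $\nu$ on $\R^d$, Kiefer's inequality \cite{Ki} gives $\E\sup_B|\nu_n(B)-\nu(B)|\leq C(d)n^{-1/2}$. Here $\nu_n$ is the empirical measure of $n$ points and $B$ ranges over boxes. Applying this conditionally on the number of points in $F$ gives
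\[
\E\sup_B|(\mu_M-\mu)(B\cap F)|\leq C\sqrt{\mu(F)/M}\leq\frac{C\sqrt\varepsilon}{R\sqrt k}.
\]
Put $\zeta=R(\mu_M-\mu)(Q)=O_\PP(k^{-1/2})$. Since $\mu_M(\hQ)=1/R$ and $\varepsilon$ is arbitrary, we get $R\mu(\hQ)=1-\zeta+o_\PP(k^{-1/2})$. The claim follows from $\widehat p(X)=p_{\hQ}/(R\mu(\hQ))$ and $\widetilde p(X)=p_Q(1+\zeta)$.
\end{proof}

When $\cP^*$ is non-random, $\widetilde p$ is linear in $\mu_M$. Suppose we split the sample into a fixed number of equal batches, build $R$ cells from each batch, and average the estimators. Under \eqref{eq:threshold}, the result at $X$ equals $\widehat p(X)$ to leading order. So the sample can be processed in batches at no leading-order cost, but this averaging does not smooth the histogram.

\subsection{Other choices of axes in the plane}

One might hope to avoid the planar logarithm by cutting the axes in a different order. For product measures, such as the one in \cite[Example 1.2]{JMP}, no prescribed order achieves this.

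\begin{theorem}
Let $d=2$, let $\mu$ be a product measure, and let $R=2^\kappa\to\infty$. Prescribe a non-random axis at every node, in any way and depending on $M$. Let $\hP$ and $\cP^*$ be the resulting sample and exact median meshes. If $\delta(\hP,\cP^*)\to0$ in probability, then $k/\log M\to\infty$.
\end{theorem}

\begin{proof}
Applying the marginal distribution functions, we may take $\mu$ uniform on the unit square. The exact cells are then dyadic rectangles. Step 1 in the proof of Theorem \ref{thm:threshold} shows that $k\to\infty$. Suppose that $\kappa/k\geq1024\,v_0>0$ along a subsequence.

{\bf Step 1:} (Displacement) Fix a leaf and take $x$ to be its centre. Let $m_j$ and $m_j'$ be the numbers of cuts at depths $j,\dots,\kappa-1$ along $i_j$ and along the other axis. Now $\widehat q-q=\xi_j$ exactly. On $\{\varrho_j\leq\frac14\}$ we have $|g_j|\leq C\varrho_j$ and $e^{g_{j,i}}\in[\frac12,2]$. By \eqref{eq:step},
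\[
Z=\sum_{j<\kappa}2\sqrt{v_jn_j}\;e^{g_{j,i_j}}\,\xi_j\,e_{i_j},\qquad v_j:=\frac{t_j^2\,4^{m_j}}{4n_j}=\frac{t_j^2\,2^{m_j-m_j'}}{4k}.
\]
The edges of $\hQ_\kappa$ are those of $Q_\kappa$ up to a factor $1+o_\PP(1)$. A dyadic rectangle of area $1/R$ and different shape covers at most the fraction $\frac12+o_\PP(1)$ of $\hQ_\kappa$. Hence
\begin{equation}\label{eq:upper}
\omega\leq1-\langle Z_i\rangle+o_\PP(1)\qquad(i=1,2),
\end{equation}
uniformly over the leaves.

{\bf Step 2:} (Total variance) Read the path upwards from the leaf. The absolute difference between the numbers of cuts along the two axes starts at $0$ and changes by $\pm1$ at each step. It increases exactly when $m_j>m_j'$, so this happens for at least $\kappa/2$ depths.

Next, $t_j<\frac18$ requires the next three cuts along $i_j$ to exist and to be passed on the same side as cut $j$. For a uniformly chosen leaf, this has probability at most $\frac18$. By Markov's inequality, at least half of the leaves have at most $\kappa/4$ such depths. For these leaves,
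\[\sum_jv_j\geq\frac\kappa4\cdot\frac1{128k}\geq2v_0.\]

{\bf Step 3:} (Conclusion) For such a leaf, some axis $i$ contributes at least $v_0$ to this sum. Let $j_1$ be the largest depth with $\sum_{j\geq j_1,\,i_j=i}v_j\geq v_0$. The later terms along this axis have $v_j<v_0$. By \eqref{eq:moments}, replacing their factors $e^{g_{j,i}}$ by $1$ changes $Z_i$ by $O_\PP(k^{-1/2})$.

The terms with $j<j_1$ are $\cG_{j_1}$-measurable. We apply \eqref{eq:gauss} to the others, on $\{\varrho_{j_1}\leq\frac14\}$. Its right-hand side is $O(k^{-1/2})$, because $2^{m_{j_1}}/n_{j_1}\leq1/k$. So $Z_i$ is, up to $o_\PP(1)$, conditionally Gaussian with variance at least $v_0/4$. This gives $\E\langle Z_i\rangle\geq c(v_0)-o(1)$ with $c(v_0)>0$, uniformly over half of the leaves. By \eqref{eq:upper}, $\E\delta\not\to0$, which is a contradiction. Hence $\kappa/k\to0$, and therefore $k/\log M\to\infty$.
\end{proof}

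\end{document}
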